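# The Exact Exponent in Training Error Bounds for Laplace Gaussian Process Classification with Logit Noise

Claude

*Autonomous unpublished manuscript*

The PAC-Bayesian bound for Gaussian process classification in Seeger's thesis [1, Chapter 3] rests on two statistics: the training error of the Gibbs classifier, and the relative entropy between posterior and prior. We determine how much can be certified without the second one, for the Laplace approximation with logit noise and any bounded kernel fixed in advance. With high probability, the error of the Bayes classifier is at most twice an empirical margin error, plus a multiple of the Gibbs training error raised to a power $\theta$, plus a data-independent term which vanishes with the sample size. The multiple grows only logarithmically with the prior variance. Every $\theta$ below

$$\theta_*=\frac{2}{1+\sqrt{1+f_*^2}}=0.98133\ldots,\qquad f_*=\max_v\frac{v}{1+e^v},$$

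is admissible, and we construct an example which rules out every larger exponent. For the generalisation error of the Gibbs classifier itself, the construction rules out every exponent above $0.9536$. The results concern exponents: our constants are too large for numerical use.

Section 1 motivates the question and fixes notation. Section 2 states the bound and its limit, and proves both. Section 3 discusses related work and shows that the improvement over the PAC-Bayesian theorem can be exponential. Section 4 lists what remains open.

## 1 Gibbs Training Errors as Certificates

### 1.1 The Case Against a Complexity Term

In all five Laplace experiments of [1, Table 3.1], the PAC-Bayesian bound is about four to five times the Gibbs training error. Yet in all five, the *test* error of the Bayes classifier lies *below* the Gibbs training error. Is this luck, or does the training error already contain a charge for overfitting?

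A simple case suggests the latter. Take the kernel $C\,\mathbb I_{\{\mathbf x=\mathbf x'\}}$, non-atomic inputs, fair random labels and no bias. For large $C$, the exact posterior memorises the sample. The Laplace approximation cannot do so: its Gibbs training error exceeds $0.15$ for every $C$ (see Section 2.5). A pattern which is fitted by its own pull on the mode supplies too little curvature to make the Gibbs classifier confident about it.

One might therefore expect the test error to be at most a constant multiple of the Gibbs training error. This fails, because a pattern can borrow curvature from other patterns. But those patterns then incur Gibbs errors of their own, and the best trade-off between the two effects gives $\theta_*$.

### 1.2 Laplace Classifiers

The prior is a zero-mean Gaussian process with kernel $K(\mathbf x,\mathbf x')=\langle\phi(\mathbf x),\phi(\mathbf x')\rangle$, where $0<K(\mathbf x,\mathbf x)\le C$ and $C\ge1$. The kernel and a bias $b$ are fixed before the sample $S=\{(\mathbf x_j,y_j)\}_{j=1}^n$ is drawn. We identify patterns with their indices.

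Put $a_j=y_j\phi(\mathbf x_j)$. The *margin* of pattern $j$ under a weight vector $w$ is $\langle a_j,w\rangle+y_jb$. Let

$$\ell(v)=\log(1+e^{-v}),\qquad \alpha(v)=-\ell'(v)=\frac1{1+e^v},\qquad W(v)=\ell''(v).$$

The mode $w(S)$ minimises $|w|^2/2+\sum_j\ell(\langle a_j,w\rangle+y_jb)$. Write $v_j$ for its margins, $\alpha_j=\alpha(v_j)$ and $W_j=W(v_j)$. Then $w(S)=\sum_j\alpha_ja_j$. Under the Laplace approximation, the margin of pattern $j$ is Gaussian with mean $v_j$ and variance

$$\sigma_j^2=\langle a_j,H^{-1}a_j\rangle,\qquad H=I+\sum_jW_ja_ja_j^T .$$

With $r_j=v_j/\sigma_j$, the Gibbs training error and the empirical margin error are

$$\mathrm{emp}=\frac1n\sum_j\Phi(-r_j),\qquad \mathrm{mar}_\kappa=\frac1n\#\{j: v_j\le\kappa\}.$$

We write $\mathrm{gen}$ for the generalisation error of the Gibbs classifier. As in [1], the Bayes classifier thresholds the predictive mean. Its error $e_{\rm Bayes}$ is the probability that a test pattern has margin $\le0$ under $w(S)$.

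The function $v\alpha(v)$ is the one plotted in [1, Figure 3.1]. It attains its maximum $f_*=0.27846\ldots$ at $x_*=1.27846\ldots$. We put $\alpha_*=\alpha(x_*)$ and note that

$$\theta_*+f_*^2\theta_*^2/4=1.\tag{1}$$

## 2 The Exact Exponent

### 2.1 The Bound and Its Limit

**Theorem 1 (Bound without relative entropy).** *For each $\theta\in(0,\theta_*)$ there is a constant $A$, depending only on $\theta$, such that the following holds in the setting of Section 1.2, for i.i.d. samples from any data distribution.*

*(a) For fixed $\kappa\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$e_{\rm Bayes}\le 2\,\mathrm{mar}_\kappa+A\Big(\frac1\kappa+\log C\Big)\mathrm{emp}^{\theta}+\frac{A}{\sqrt n}\Big(\frac C\kappa\log\frac{n+1}\delta\Big)^{8}.\tag{2}$$

*(b) For samples $S_{n-1}$ and $S_n$ of sizes $n-1$ and $n$,*

$$\mathrm E\,e_{\rm Bayes}(S_{n-1})\le A\sqrt C\,\big(\mathrm E\,\mathrm{emp}(S_n)\big)^\theta.\tag{3}$$

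**Theorem 2 (Limit of improvement).** *For each of the statements (i), (ii) below and every large $\rho$, there are linear kernels and linearly separable data distributions, one for each large $n$, with $b=0$ and $C=\rho^4$, such that the following holds with probability tending to one as $n\to\infty$:*

$$\mathrm{mar}_1\le e^{-\rho},\qquad \mathrm{emp}\le e^{-(1-o(1))\rho/2},$$

*and respectively*

$$\text{(i)}\ \ e_{\rm Bayes}\ge e^{-(\theta_*+o(1))\rho/2},\qquad\qquad \text{(ii)}\ \ \mathrm{gen}\ge e^{-(0.9536+o(1))\rho/2}.$$

*Here $o(1)$ refers to $\rho\to\infty$. The same holds for samples of size $n-1$ from these distributions.*

By (i), both (2) and (3) are false for every $\theta>\theta_*$. They remain false if their right-hand sides are multiplied by any polynomial in $C$, and if the last term of (2) is replaced by any function of $(n,C,\kappa,\delta)$ which vanishes as $n\to\infty$. By (ii), bounds of this form on $\mathrm{gen}$ are false already for $\theta>0.9536$.

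We prove Theorem 2 first, since the example shows what the proof of Theorem 1 must overcome.

### 2.2 Borrowed Curvature: Proof of Theorem 2

The example consists of many cells. In each, a rare *probe* pattern presses against many copies of a steep *wall* pattern. The wall makes the Laplace variance small, but it gives no help with a probe that is missing from the sample.

**The model.** Parameters $\nu,q>0$ and $\psi$ will be chosen below, with $\nu$ and $q$ constant, $\nu^2q<1$ and $\psi=O(1)$. Put

$$M=\lceil e^{\nu\rho}\rceil,\quad L=\nu^2q\rho,\quad \mu=x_*+\psi\rho^2,\quad N=\lfloor n/(2M+1)\rfloor .$$

The prior has independent weights $u_1,\dots,u_N\sim\mathcal N(0,\rho^2)$ and $\beta\sim\mathcal N(0,1/(\lambda N))$, where $\lambda>0$ will not depend on $n$. Write $x_c=u_c+\mu\beta$. The inputs are as follows.

| input | latent value | probability times $2M+1$ |
|---|---|---|
| probe of cell $c$ | $x_c$ | $1/N$ |
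| wall of cell $c$ | $(\log M+Lx_*)\beta-Lx_c$ | $M/N$ |
| anchor | $2\beta$ | $M$ |

All labels are $+1$. (Negating feature vector and label together by a fair coin balances the classes and changes nothing else.) The choice $\beta=1$, $x_c=x_*$ separates the data. For large $\rho$ and $n$, all prior variances are at most $\rho^4$.

**Decoupling the cells.** Fix $\rho$ and let $n\to\infty$. The empirical distribution over cells of the probe and wall counts $(k,j)$ converges in probability to $\mathrm{Poisson}(1)\otimes\mathrm{Poisson}(M)$, together with its first moments. This is equally true for $n-1$ draws. Define the nonnegative convex functions

$$\Psi_{k,j}(\beta)=\min_x\Big\{\frac{(x-\mu\beta)^2}{2\rho^2}+k\ell(x)+j\ell\big((\log M+Lx_*)\beta-Lx\big)\Big\},$$

and let $\Psi=\mathrm E\,\Psi_{k,j}$ under the Poisson law. After minimising over the $u_c$ and dividing by $N$, the training objective converges pointwise in probability to

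$$\lambda\beta^2/2+M\ell(2\beta)+\Psi(\beta).$$

Set $\lambda=2M\alpha(2)-\Psi'(1)$, where $\Psi'(1)$ is any subgradient. Trying $x=2x_*$ gives $\Psi'(1)\le\Psi(2)=O(\rho^2)$, so $\lambda>0$ for large $\rho$. The limit is then strictly convex with minimiser $1$. By convexity, the mode satisfies $\beta\to1$ in probability.

At $\beta=1$, the probe margin $x$ and wall margin $v$ of a cell solve

$$v=\log M+L(x_*-x),\qquad jL\alpha(v)=k\alpha(x)+\psi+(x_*-x)/\rho^2.\tag{4}$$

The curvature in $x$ is $\chi=\rho^{-2}+kW(x)+jL^2W(v)$. The Laplace variance of $\beta$ is at most its prior variance, which tends to zero. Given $\beta$, the variable $x_c$ has variance tending to $1/\chi$, and its mean is affine in $\beta$ with a slope that is bounded for fixed $(k,j)$. Hence the normalised margins converge to

$$r_{\rm probe}=x\sqrt\chi,\qquad r_{\rm wall}=v\sqrt\chi/L .$$

The anchor has margin tending to $2$ and Gibbs error tending to $0$. Up to terms which vanish in probability as $n\to\infty$,

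$$\begin{aligned}
(2M+1)\,\mathrm{emp}&=\mathrm E\big[k\Phi(-r_{\rm probe})+j\Phi(-r_{\rm wall})\big],\\
(2M+1)\,\mathrm{mar}_1&\le \mathrm E\big[k\,\mathbb I_{\{x\le1\}}+j\,\mathbb I_{\{v\le1\}}\big],\\
(2M+1)\,e_{\rm Bayes}&\ge\Pr\{x<0\},\\
(2M+1)\,\mathrm{gen}&\ge \mathrm E\,\Phi(-r_{\rm probe}).
\end{aligned}\tag{5}$$

**Solving a cell.** Now let $\rho\to\infty$. By Poisson tail bounds, cells with $k>\rho$ or $j\notin[M/2,2M]$ contribute at most $e^{-\Omega(\rho\log\rho)}$ to these expectations. We disregard them.

Put $q_k=k\alpha_*+\psi$ and consider cells for which $q_k$ is bounded below by a positive constant. In the second equation of (4), the left side increases in $x$ and the right side decreases. At $x=x_*\pm3L^{-1}\log\rho$, the left side has order $\rho^{1\pm3}$. Between these points the right side is $(1+o(1))q_k$, which lies between a positive constant and $O(\rho)$. The solution is therefore in this interval. Uniformly over such cells,

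$$x=x_*+o(1),\qquad v=(1+o(1))\nu\rho,\qquad \chi=(1+o(1))Lq_k .$$

Both margins exceed $1$, and

$$r_{\rm probe}^2=(1+o(1))\,x_*^2\nu^2q\,q_k\,\rho,\qquad r_{\rm wall}^2=(1+o(1))\,\frac{q_k}q\,\rho.\tag{6}$$

**Statement (i).** Take $\nu=\theta_*/2$, $q=\alpha_*$ and $\psi=-\rho^{-1/4}$. For $k\ge1$, equations (6) and (1) give

$$r_{\rm wall}^2\ge(1-o(1))\rho,\qquad r_{\rm probe}^2\ge(1-\theta_*-o(1))\rho .$$

For $k=0$, equation (4) gives $x\le\mu<0$. Thus $v\ge L\rho^{7/4}$, and $r_{\rm wall}\ge\rho^{3/4}$ because $\chi\ge\rho^{-2}$.

Since $2M+1=e^{\theta_*\rho/2+O(1)}$, the claimed bounds on $\mathrm{emp}$ and $\mathrm{mar}_1$ follow from (5). The cells with $k=0$ give $e_{\rm Bayes}\ge e^{-1}/(2M+1)$ in the limit.

**Statement (ii).** Take $\nu=0.32$ and $q=\psi=0.56/(\nu x_*)$. Now (6) applies for all $k\ge0$, so $r_{\rm wall}^2\ge(1-o(1))\rho$. For $k=0$ we have $r_{\rm probe}^2=(0.3136+o(1))\rho$. For $k\ge1$,

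$$r_{\rm probe}^2\ge(0.3136+0.56\,\nu f_*-o(1))\rho\ge0.36\rho .$$

Insert these values into (5), using $2\nu+0.36=1$ and $2\nu+0.3136=0.9536$. This completes the proof of Theorem 2. ∎

### 2.3 Replacing a Pattern by the Others

The idea behind Theorem 1 is that most patterns can be deleted without harm. Their contribution $\alpha_ia_i$ to the mode can be taken over by moderate changes in the contributions of the others.

We begin with elementary facts. The functions $\log\alpha$ and $\log W$ are 1-Lipschitz, and $\alpha(v)^2=e^{-v}W(v)$. For $v\ge0$,

$$e^{-v}/4\le\alpha(v)/2\le W(v)\le e^{-v},\qquad W(v)v^2\le\min(1,v).$$

Let $h(\Delta)=\Delta^2/(1+|\Delta|)$. For all real $v,\Delta,g$,

$$(\alpha(v-\Delta)-\alpha(v))\Delta\ge W(v)h(\Delta),\tag{7}$$

$$g\Delta\le h(\Delta)+g^2+|\Delta|(|g|-1)_+.\tag{8}$$

For (7), integrate $W(v\pm t)\ge W(v)e^{-t}$ and use $1-e^{-t}\ge t/(1+t)$. For (8), clipping $g$ reduces the claim to $|g|\le1$. Then $g\Delta-g^2$ is at most $\Delta^2/4$ if $|\Delta|\le2$, and at most $|\Delta|-1$ otherwise. In each case this is at most $h(\Delta)$.

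Next, compare two samples $S,S'$, with primes marking quantities computed from $S'$. Put $d=w(S)-w(S')$ and $\xi=\sum_{S\setminus S'}\alpha_ja_j-\sum_{S'\setminus S}\alpha'_ja_j$. Subtracting the stationarity conditions and pairing with $d$ gives

$$|d|^2+\sum_{j\in S\cap S'}(\alpha_j'-\alpha_j)(v_j-v_j')=\langle\xi,d\rangle.\tag{9}$$

The summands are nonnegative. Hence $|d|\le|\xi|$, and the sum is at most $|\xi|^2/4$.

**Lemma 3.** *For each $\theta\in(0,\theta_*)$ there are $\eta\in(0,1/100]$ and $A$ with the following property. For every sample $S$ and $\kappa\in(0,1]$, there is a set $F\subset S$ which contains all patterns with $v_i\le\kappa$ and satisfies*

$$|F|\le n\big[\mathrm{mar}_\kappa+A(\kappa^{-1}+\log C)\,\mathrm{emp}^\theta\big].\tag{10}$$

*For $i\notin F$, there are pairs $c^i=(p^i,z^i)$, with $p^i$ in feature space and $z^i\in\mathbb R^n$, such that:*

1. *$p^i+\sum_j\sqrt{W_j}\,z^i_ja_j=\sqrt{W_i}\,a_i$;*
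2. *$|c^i|^2\le\eta^2\min(1,v_i)$;*
3. *the numbers $g^i_j=e^{-v_i/2}z^i_j/\sqrt{W_j}$ satisfy $|g^i_j|\le1-8\eta$;*
4. *the map $t\mapsto\sum_{i\notin F}t_ic^i$ has norm at most $4$, and $\sum_{i\notin F}(g_j^i)^2\le64C$ for every $j$.*

**Proof.** Choose $\eta$ so small that $\theta_1=1-(1-\theta_*)/(1-12\eta)^2$ exceeds $\theta$. Write $\mathrm{emp}=\varepsilon=e^{-R^2/2}$. We may assume that $R$ is large in terms of $\theta$, since otherwise $F=S$ will do. Put

$$s=\theta_*R/2\ge2,\qquad r_0=f_*s/(1-12\eta).$$

We use the bound $e^{-r^2/2}\le6r\Phi(-r)$ for $r\ge1$. Together with (1), it gives

$$\#\{j:r_j<r_0\}\le n\varepsilon/\Phi(-r_0)\le6r_0\,n\varepsilon^{\theta_1}\le n\varepsilon^\theta.\tag{11}$$

*Walls supply little curvature in total.* Let $B=\{j:\sigma_j>s\}$ and consider $j\in B$. If $r_j\le1$, then $W_j\sigma_j^2\le1\le7\Phi(-r_j)$. If $r_j>1$, then

$$W_j\sigma_j^2\le\sigma_j^2e^{-r_j\sigma_j}\le s^2e^{-r_js}.$$

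For $r\ge R$ we have $e^{-rs}\le\varepsilon^{\theta_*}$. On $[0,R]$, the convex function $r^2/2-rs$ is largest at $R$. Thus $e^{-rs}\le6R\,\Phi(-r)\,\varepsilon^{\theta_*-1}$ for $1<r<R$. Summing,

$$\sum_{j\in B}W_j\sigma_j^2\le n\big[7\varepsilon+s^2(1+6R)\varepsilon^{\theta_*}\big]\le n\varepsilon^\theta/s^2.\tag{12}$$

Work in the span of the $a_j$, and let $H_0=I+\sum_{j\notin B}W_ja_ja_j^T$. Take an $H$-orthonormal basis $(u_l)$ which diagonalises the form $H-H_0$, with diagonal entries $\lambda_l\in[0,1)$. These entries sum to the left side of (12). So $V=\mathrm{span}\{u_l:\lambda_l>\eta\}$ has dimension at most $n\varepsilon^\theta/(\eta s^2)$. Since $H^{-1}=\sum u_lu_l^T$ and $H_0^{-1}=\sum u_lu_l^T/(1-\lambda_l)$,

$$\|H_0^{-1}a\|_H\le\|a\|_{H^{-1}}/(1-\eta)\qquad\text{for }a\perp V.\tag{13}$$

*Cancelling the directions in $V$.* Define $\Gamma z=\sum_j\sqrt{W_j}z_ja_j$, so that $\|\Gamma z\|_{H^{-1}}\le|z|$. Let $\bar v=\log(C/\eta^2)$. Sort the patterns with $\kappa<v_j\le\bar v$ into bins by the intervals $(\kappa,1],(1,2],\dots$.

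For each bin $E$, take the orthogonal projector in $\mathbb R^E$ onto $\{(\Gamma^Tu)|_E:u\in V\}$. Let $\Pi$ be the direct sum of these projectors, extended by zero to $\mathbb R^n$. Each block has trace at most $\dim V$. For every binned $i$, with $\mathbf e_i$ the unit vector, we have $\Gamma(\mathbf e_i-\Pi \mathbf e_i)\perp V$ and $|\Pi \mathbf e_i|^2=\Pi_{ii}$.

Put $i$ into $F$ if

$$v_i\le\kappa,\qquad\text{or}\quad r_i<r_0,\qquad\text{or}\quad\Pi_{ii}>\eta^2\min(1,v_i)/(36s^2).$$

The third condition holds for at most $36s^2\eta^{-2}(\kappa^{-1}+\bar v)\dim V$ patterns. With (11), this proves (10).

*Moderate margins.* For $i\notin F$ with $v_i\le\bar v$, define

$$p^i=H_0^{-1}\Gamma(\mathbf e_i-\Pi \mathbf e_i),\qquad z_j^i=\mathbb I_{\{j\notin B\}}\sqrt{W_j}\langle a_j,p^i\rangle+\Pi_{ji}.\tag{14}$$

Then $p^i+\Gamma z^i=H_0p^i+\Gamma\Pi \mathbf e_i=\Gamma \mathbf e_i$, which is property 1. By (13), $\|p^i\|_H\le(\sqrt{W_i}\sigma_i+\sqrt{\Pi_{ii}})/(1-\eta)$. Therefore

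$$|c^i|\le\|p^i\|_H+\sqrt{\Pi_{ii}}\le\Big(\frac2{r_0}+\frac\eta{2s}\Big)\sqrt{\min(1,v_i)},$$

which gives property 2 for large $R$.

Within a bin, $e^{-v_i/2}/\sqrt{W_j}\le4$. Also $\alpha_i\sigma_i=\alpha_iv_i/r_i\le f_*/r_0$. Hence

$$|g^i_j|\le\frac{s(\alpha_i\sigma_i+\sqrt{\Pi_{ii}})}{1-\eta}+4\sqrt{\Pi_{ii}}\le\frac{1-12\eta+\eta/6}{1-\eta}+\frac\eta3\le1-8\eta .$$

*Large margins.* For $i\notin F$ with $v_i>\bar v$, define

$$p^i=H^{-1}\Gamma \mathbf e_i,\qquad z^i=\Gamma^Tp^i.\tag{15}$$

Property 1 is immediate. Moreover $|c^i|^2=W_i\sigma_i^2$ and $|g^i_j|\le\alpha_i\sigma_i\sqrt C$. Both are at most $Ce^{-v_i}\le\eta^2$.

*Property 4.* The linear maps $\mathbf e_i\mapsto c^i$ in (14) and (15) have norms at most $3$ and $1$. Since $|g^i_j|\le|\langle a_j,p^i\rangle|+4|\Pi_{ji}|$, we obtain $\sum_i(g^i_j)^2\le32C+32\le64C$. ∎

**Proof of Theorem 1(b).** Suppose that $v_i>0$ and that some $c^i$ has properties 1–3. We claim that $i$ has positive margin under $w(S\setminus i)$.

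Assume otherwise, and put $d=w(S)-w(S\setminus i)$ and $\Delta_j=\langle a_j,d\rangle$. Then $\Lambda=\alpha_i\Delta_i\ge\alpha_iv_i>0$. By (7) and (9),

$$|d|^2+\sum_{j\ne i}W_jh(\Delta_j)\le\Lambda.$$

Property 1 gives $\Lambda=e^{-v_i/2}\langle p^i,d\rangle+\sum_jW_jg^i_j\Delta_j$, in which the term $j=i$ equals $z_i^i\Lambda\le\eta\Lambda$. Multiply by $\zeta=1+6\eta$. Apply (8) to the terms $j\ne i$, and $\langle p,d\rangle\le|p|^2+|d|^2$ to the first term. This yields

$$\zeta\Lambda\le\Lambda+\zeta^2e^{-v_i}|c^i|^2+\zeta\eta\Lambda\le(1+2\zeta^2\eta^2+\zeta\eta)\Lambda<\zeta\Lambda,$$

a contradiction.

Now follow the proof of Lemma 3 with $\kappa=C^{-1/2}$, again assuming $R$ large. If $0<v_i\le\kappa$ and $r_i\ge r_0$, the choice (15) has $|c^i|^2\le v_i/r_0^2$ and $|g^i_j|\le1/r_0$. So the claim covers these patterns too.

Every leave-one-out error therefore meets the second or third condition defining $F$. Their fraction is at most $A\sqrt C\,\mathrm{emp}^\theta$ after enlarging $A$, and this is trivial when $R$ is not large. The expected leave-one-out error equals $\mathrm E\,e_{\rm Bayes}(S_{n-1})$, so Jensen's inequality gives (3). ∎

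### 2.4 Deleting Several Patterns

A logarithmic dependence on $\delta$ requires us to delete several patterns at once. Fix $S$, $\kappa$ and the objects of Lemma 3. For an integer $m\ge1$, put $Z=mC/(\eta\kappa)$. Note that $m,C\le Z/100$.

**Lemma 4.** *There is a graph on $S\setminus F$, with at most $nZ^{11}$ edges, which has the following property. Let $S'$ arise from $S$ by deleting at most $m$ and adding at most $m$ patterns. Then there is a set $X(S')$ of size at most $Z^{14}$ such that, whenever*

$$U\subset(S\cap S')\setminus(F\cup X(S')),\qquad1\le|U|\le m,$$

*and $U$ spans no edge, some pattern of $U$ has positive margin under $w(S'\setminus U)$.*

**Proof.** *The graph.* Let $\tau=Z^{-5}$ and

$$\omega_{ik}=\langle c^i,c^k\rangle^2+(z^i_k)^2+\sum_jW_j(g^i_jg^k_j)^2 .$$

Join $i\neq k$ if $\omega_{ik}$ or $\omega_{ki}$ exceeds $\tau^2$. Properties 2 and 4 give $\sum_k\omega_{ik}\le(17+64C)\eta^2\le C$. Hence there are at most $nC/\tau^2\le nZ^{11}$ edges.

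*The exceptional set.* Put $\gamma=\eta\kappa/2$. Let $Y$ consist of $S\setminus S'$ and those $j\in S\cap S'$ with $|v_j-v'_j|>\gamma$. The sum in (9) is at most $m^2C\le8Z^2h(\gamma)$. By (7),

$$\sum_{j\in Y}W_j\le m+8Z^2\le9Z^2.\tag{16}$$

The set $X(S')$ consists of two kinds of patterns $i\in S\setminus F$.

- Those with $i\in Y\cap S'$ and $\alpha'_i\ge1/(2Z)$. Each contributes at least $h(\gamma)/(4Z)$ to the sum in (9). If $v_i'\ge0$, this follows from (7) and $W(v_i')\ge1/(4Z)$. If $v_i'<0$, the interval $[v_i',v_i]$ contains $[0,\kappa]$, and the contribution is at least $h(\kappa)/4$. So there are at most $32Z^3$ of them.
- Those with $\sum_{j\in Y}W_j(g^i_j)^2>\tau^2$. By (16) and property 4, there are at most $576CZ^{12}$ of them.

The total is at most $Z^{14}$.

*Negligible patterns.* Suppose all of $U$ has margin $\le0$ under $w(S'\setminus U)$. Let $U_0=\{i\in U:\alpha'_i<1/(2Z)\}$ and $w^\circ=w(S'\setminus U_0)$. By (9), passing from $w(S')$ to $w^\circ$ changes every margin by at most $mC/(2Z)=\gamma$. Patterns in $U_0$ have $v'_i>1$, so their margins stay positive. Thus $U_1=U\setminus U_0$ is nonempty.

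The set $U_1$ avoids $Y$, by the definition of $X(S')$. For all $j\in S\setminus Y$, the margin under $w^\circ$ is within $\eta\kappa$ of $v_j$.

Put $d=w^\circ-w(S'\setminus U)$ and $\Delta_j=\langle a_j,d\rangle$, so that $|\Delta_j|\le mC\le Z$. For $i\in U_1$ we have $\Delta_i\ge v_i/2$ and $\alpha_i\ge1/(3Z)$. Consequently

$$\Lambda=\sum_{i\in U_1}\alpha_i\Delta_i\qquad\text{satisfies}\qquad\eta\Lambda\ge\frac{\eta\kappa}{6Z}\ge\frac1{6Z^2}.\tag{17}$$

Let $J=S\setminus(Y\cup U)$. Apply (9) to $S'\setminus U_0$ and $S'\setminus U$. By (7) and the Lipschitz bounds on $\log\alpha$ and $\log W$,

$$|d|^2+\sum_{j\in J}W_jh(\Delta_j)\le e^{2\eta}\Lambda.\tag{18}$$

*The contradiction.* Set $c=(p,z)=\sum_{i\in U_1}e^{-v_i/2}c^i$ and $g_j=\sum_{i\in U_1}g^i_j$. With $\zeta=1+6\eta$, property 1 gives

$$\zeta\Lambda=\zeta\langle p,d\rangle+\sum_{j\in S}W_j\,\zeta g_j\Delta_j .$$

By (8) and (18), the first term and the terms in $J$ sum to at most

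$$e^{2\eta}\Lambda+\zeta^2|c|^2+Z\sum_jW_j(\zeta|g_j|-1)_+ .$$

We bound what remains in four steps.

- Since $U$ spans no edge, property 2 gives $|c|^2\le4\eta^2\Lambda+m^2\tau$.
- Each $\zeta|g^i_j|$ is at most $1-2\eta$. So $\zeta|g_j|>1$ forces two of the $|g^i_j|$ to exceed $\eta/m\ge1/Z$. Thus $(\zeta|g_j|-1)_+\le mZ^4\sum_{i<k}(g^i_jg^k_j)^2$, with $i,k\in U_1$. The last term of the display is at most $m^3Z^5\tau^2$.
- Among the terms $j\in U$, the diagonal parts $\zeta W_ig^i_i\Delta_i$ sum to at most $\zeta\eta\Lambda$. The other parts sum to at most $m^2Z\tau$.
- The terms $j\in Y\setminus U$ sum to at most $4mZ^2\tau$, by Cauchy–Schwarz, (16) and the definition of $X(S')$.

All contributions involving $\tau$ add up to less than $1/(20Z^2)$. Therefore

$$(\zeta-\zeta\eta-e^{2\eta}-4\zeta^2\eta^2)\Lambda\le\frac1{20Z^2}.$$

The bracket is at least $2\eta$ for $\eta\le1/100$, which contradicts (17). ∎

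**Proof of Theorem 1(a).** Let $m=\lceil\log_2((n+1)/\delta)\rceil$. Let $k(S)$ be the right side of (10), rounded down and capped at $n$. Fix $k\in\{0,\dots,n\}$ and a sample $T$ of size $n+m$. Call an $m$-subset $G\subset T$ *bad* if $k(T\setminus G)=k$ and all of $G$ has margin $\le0$ under $w(T\setminus G)$.

We count the bad sets. If there is one, call it $G_0$ and apply Lemmas 3 and 4 to $S=T\setminus G_0$. Any bad $G$ can then be built up as follows. Start with $G'=G\cap(F\cup G_0)$. While $U=G\setminus G'$ is nonempty, apply Lemma 4 with $S'=T\setminus G'$. Since $S'\setminus U=T\setminus G$, the set $U$ contains a point of $X(S')$ or an edge. Move that point or pair into $G'$.

The number $y=Z^{14}+\sqrt{nZ^{11}}$ satisfies $y^2\ge Z^{14}y+nZ^{11}$. By induction, the procedure can add $j$ patterns to a given $G'$ in at most $y^j$ ways. The fraction of $m$-subsets which are bad is therefore at most

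$$\frac{m!}{n^m}\sum_{l=0}^m\binom{k+m}{l}y^{m-l}\le\Big(\frac{k+m+my}{n}\Big)^m .$$

For i.i.d. $T$, exchangeability shows that the expectation of this fraction is $\mathrm E[e_{\rm Bayes}^m\,\mathbb I_{\{k(S)=k\}}]$. Markov's inequality and a union bound over $k$ give

$$e_{\rm Bayes}\le2(k(S)+m+my)/n$$

except with probability $(n+1)2^{-m}\le\delta$.

If $Z^8\le\sqrt n$, then $2(m+my)/n\le Z^8/\sqrt n$. Otherwise $Z^8/\sqrt n>1$. In both cases $e_{\rm Bayes}\le2k(S)/n+Z^8/\sqrt n$, which is (2) after enlarging $A$. ∎

### 2.5 Comments

The bound (2) depends on using the Laplace approximation. In the example of Section 1.1, the exact posterior density of a margin is $2\alpha(-v)\mathcal N(v\,|\,0,C)$. Its Gibbs training error is at most $2\log2/\sqrt{2\pi C}$, and its mean exceeds $1$ for large $C$. The analogue of (2) would thus certify an arbitrarily small error on random labels. For the Laplace approximation, $v=C\alpha(v)$ gives $r^2=v\alpha(v)+v^2W(v)<1$, so that $\mathrm{emp}>\Phi(-1)>0.15$.

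Section 3.2.5 of [1] asks for a Bayes classifier guarantee at least as tight as the Gibbs guarantee. Among bounds of the form (2), Theorems 1 and 2 give a strict separation in this direction: the exponent $0.98$ is valid for the Bayes classifier and impossible for the Gibbs classifier. In particular, Theorem 1 cannot be obtained by applying $e_{\rm Bayes}\le2\,\mathrm{gen}$ to a Gibbs bound of the same form.

## 3 Related Work

McAllester's theorem, in the form proved in [1], was refined by Maurer [2] and Catoni [3]. Reeb et al. [4] train Gaussian processes by minimising it. Limits of such bounds are studied in [5, 6]. These works retain the relative entropy. The Meir–Zhang bound [7], discussed in [1, Section 3.4.1], adds a multiple of $\kappa^{-1}(\mathrm D[Q\|P]/n)^{1/2}$ to a margin loss of the voting classifier. Inequality (2) has a similar shape, with a power of the Gibbs training error as its data-dependent penalty.

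The closest precedents are leave-one-out bounds. Jaakkola and Haussler [8] bound the leave-one-out error of kernel logistic regression by comparing $v_i$ with $\alpha_iK(\mathbf x_i,\mathbf x_i)$; see also Zhang [9]. This already gives a bound in expectation without a relative entropy, but in terms of prior variances. Posterior variances appear in the approximate leave-one-out formulae of Opper and Winther [10]. Related approximations are justified in [11] under assumptions on the design. Concentration of cross-validation under distributional assumptions is treated in [12]. Bounds based on uniform stability, such as [13], need the influence of a single pattern to vanish, which it need not do at fixed $C$.

Several ingredients of our proofs are borrowed. Expressing one pattern through the others is the idea of the span bound of Vapnik and Chapelle [14]. Inequality (7) is a form of the self-concordance used by Bach [15]. Bounding moments of the error by counting subsets of an enlarged sample is familiar from scenario optimisation [16]. The underconfidence of the Laplace approximation was documented by Kuss and Rasmussen [17]. We know of no earlier work which turns this underconfidence into a distribution-free bound or identifies its exponent.

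### 3.1 Comparison with the PAC-Bayesian Theorem

The next result shows that the improvement can be exponential, even if the PAC-Bayesian posterior is optimised freely.

**Proposition 5.** *Fix $\theta\in(0,\theta_*)$, $\delta\in(0,1)$ and an integer $k\ge16$. Take $N$ equally likely inputs with deterministic labels, kernel matrix $(16/k)I$, $b=0$ and $n=kN$. With probability tending to one as $N\to\infty$:*

- *the right side of (2), with $C=\kappa=1$, is $O(e^{-\theta k/32})$, with a constant independent of $k$;*
- *the upper bound of [1, Theorem 3.1], for the same prior, is at least $1/(64k)$ for every posterior $Q$.*

**Proof.** Call an input frequent if it occurs at least $k/2$ times. By the Poisson limit and a Chernoff bound, the limiting fraction of other inputs is at most $e^{-k/8}<1/4$. They carry a limiting fraction at most $e^{-k/8}/2$ of the sample.

An input with $j\ge k/2$ copies has margin $v=(16j/k)\alpha(v)$, so $v>1$. Its variance is at most $16/k$, so $\Phi(-r)\le e^{-k/32}/2$. Thus $\mathrm{mar}_1$ and $\mathrm{emp}$ are at most $e^{-k/32}$, which proves the first claim.

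Now take any $Q$. If $N/2$ frequent inputs have Gibbs error at least $1/4$, its training error is at least $1/16$. Otherwise at least $N/4$ inputs have Gibbs error below $1/4$. The signs are independent and fair under the prior, so in this case

$$\mathrm D[Q\|P]\ge(N/4)\,\mathrm D_{\rm Ber}[\tfrac14\|\tfrac12]\ge N/32 .$$

The PAC-Bayesian upper bound is at least the training error and at least $1-e^{-\mathrm D[Q\|P]/n}$. The second claim follows. ∎

The same obstruction applies to any refinement which charges a fixed multiple of $\mathrm D[Q\|P]/n$ for this prior, including the bound of [2]. It does not apply to cross-validation or to data-dependent priors.

## 4 Discussion

For Laplace Gaussian process classification with logit noise and bounded kernels, a power of the Gibbs training error can replace the relative entropy in a margin bound. The supremum of the admissible powers is exactly $\theta_*$. The extremal example balances the Gibbs errors of rare patterns against those of the patterns which lend them curvature.

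Several questions remain open.

- The last term of (2) makes it vacuous at the sample sizes of [1], and we have not tried to optimise it.
- We do not know whether the margin term or the factor $\log C$ in (2) is necessary.
- For the Gibbs generalisation error, we have only shown that the exponent is at most $0.9536$.
- The example uses linear kernels of growing dimension, so a particular kernel on a fixed input space may permit a better exponent.
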